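\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Adaptivity in Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elder asked whether adaptive data analysis becomes easy for classification problems and controlled trials, where the population of units is known and only their outcomes are not. We study this question for a fixed design, in which each of $n$ given units is measured $r$ times. Static queries can be answered with error about $n^{-1/2}$. By a recent theorem, so can adaptive queries, provided the measurements are instead taken on independently sampled units. We show that under the fixed design, for every constant $r$, the optimal error for adaptive queries is
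\[n^{-(2^r-1)/(2^{r+1}-1)}\]
up to logarithmic factors, that is, $n^{-1/3},n^{-3/7},n^{-7/15},\dotsc$. The lower bounds hold against every curator. For the ordinary trial, $r=1$, the lower bound holds in Elder's Bayesian game, with an analyst who has no side information and uses two rounds. The static rate returns, up to logarithms, at about $\log_2\log_2n$ replicates.
\end{abstract}

\section{Introduction}

Once a trial has been run, its analysts want to know whom the treatment helped. They look at some subgroups, use the results to define others, and repeat. Each question depends on earlier answers about the same data, so the usual error bars do not apply. The framework of Dwork et al.\ \cite{DFHPRR} places a curator between the analyst and the data, and asks how accurate his answers can be.

The strong lower bounds in that framework \cite{HU,SU} use an analyst who already knows the population. Elder \cite{Elder} removed this advantage by giving both players a common prior, and asked which difficulties remain. He built a model on which every obfuscation of the posterior mean fails. He also observed that his construction cannot be expressed as a classification problem, and proposed such problems, controlled trials among them, as a setting where the static rate might be attainable.

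We find that the answer depends, by a polynomial factor, on how the experiment was designed.

\subsection{The Classification Problem}

In Elder's soft classification problem, there is a known population of units, and unit $i$ has an unknown mean outcome $g_i\in[-1,1]$. We take the population to be uniform on $[n]$. A query is a vector $f\in[-1,1]^n$, and its true answer is
\[g(f)=\frac1n\sum_{i=1}^nf_ig_i.\]
In a trial, $g_i$ is a rescaled treatment effect and $f$ selects a subgroup. On a benchmark, $g_i$ is the expected label of item $i$ and $f$ is a classifier.

There are two natural ways to spend $rn$ measurements. Under \emph{independent sampling}, the model used in \cite{DFHPRR,Elder}, each measurement is taken on a fresh uniformly random unit. Under a \emph{fixed design}, every unit is measured exactly $r$ times. The second is often the reason the population is known in the first place: it consists of the participants in the trial, or of the items in the benchmark. This paper concerns fixed designs.

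\subsection{Static Data Analysis}

For $q$ queries chosen in advance, Hoeffding's inequality gives the empirical mean an error of at most $\sqrt{2\ln(2q/\delta)/(rn)}$ with probability $1-\delta$, under either design. The fixed design never has the larger variance. It also handles $r$ rounds of adaptivity with error $\sqrt{2\ln(2q/\delta)/n}$, since round $j$ can be answered from the $j$th replicates. Our lower bounds use $r+1$ rounds.

\subsection{Previous Adaptive Bounds}

Under independent sampling, differential privacy answers $q$ adaptive queries to accuracy $\eps$ from $\tilde O(\sqrt q/\eps^2)$ samples. On a universe $\mathcal X$ it also gives $\tilde O(\sqrt{\log|\mathcal X|}\log q/\eps^3)$ \cite{BNSSSU,HR}. Huh \cite{Huh} gave an efficient curator for known marginals with $\tilde O(\log q/\eps^4)$ samples. Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu and Zhou \cite{GLL} recently improved the first two bounds to $\sqrt q/\eps+1/\eps^2$ and $\sqrt{\log|\mathcal X|}/\eps^2$, up to factors polylogarithmic in $q/(\eps\delta)$. Taking $\mathcal X=[n]\times\{\pm1\}$, their result gives the static rate for classification under independent sampling, up to logarithms.

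For analysts without side information, Elder's lower bound covers a restricted family of curators, and that of Nissim, Stemmer and Tsfadia \cite{NST} covers computationally bounded ones.

The lower bounds closest to ours are those of Nissim, Smith, Steinke, Stemmer and Ullman \cite{NSSSU} and of Lyu and Talwar \cite{LT}. They show that the differential privacy rates are essentially optimal for curators who are \emph{required} to be accurate on the sample as well as on the population. Our case $r=1$ is related to theirs. A curator with one replicate cannot tell whether the outcomes are noisy or deterministic, and so has to meet both requirements. We know of no earlier work that determines the effect of the number of replicates.

\subsection{Summary of Results}

Throughout, let
\[\alpha_r=\frac{2^r-1}{2^{r+1}-1}=\frac12-\frac1{2(2^{r+1}-1)}.\]

\begin{informal}[Informal, see Theorems \ref{bayes}, \ref{upper} and \ref{lower}]
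Fix $r$. With $r$ replicates of each of $n$ units and $q\ge n$ adaptive queries, the optimal error is $n^{-\alpha_r}$, up to a factor of $O(\log^4n\sqrt{\log q})$. For $r=1$ this remains true when the analyst and the curator share a correct prior.
\end{informal}

Equivalently, accuracy $\eps$ takes $\tilde\Theta(\eps^{-2-1/(2^r-1)})$ units. In Section \ref{game} we define the game. In Section \ref{one} we prove the Bayesian lower bound for $r=1$. It gives $n=\Omega(\sqrt q/\eps^2)$ for large $q\le\eps^{-2}$, so the improvements of \cite{GLL} cannot be extended to data that are independent but not identically distributed.

In Section \ref{curator} we give an efficient curator, needing no prior, who attains $\alpha_r$ for every $r$. In Section \ref{extract} we prove the matching lower bound for every $r$. For $r\ge2$ our analyst does use side information, and we do not determine the Bayesian rate. Section \ref{disc} discusses consequences.

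\section{Adaptive Data Analysis with a Fixed Design}\label{game}

As in \cite{Elder}, the curator is ``he'' and the analyst is ``she.''

\begin{center}\fbox{\begin{minipage}{4.5in}
\textbf{Adaptive Data Analysis: Fixed Design}

Unit $i\in[n]$ has an outcome law on $[-1,1]$ with mean $g_i$.

The curator sees $r$ outcomes $y_{i1},\dotsc,y_{ir}$ of every unit. Given the laws, all $rn$ outcomes are independent.

\emph{Frequentist version:} the laws are arbitrary, and the analyst's strategy may depend on them.

\emph{Bayesian version:} the laws are drawn from a public prior, and the analyst sees nothing except the curator's answers.

The analyst adaptively asks up to $q$ queries $f\in[-1,1]^n$.

The curator is \emph{$\eps$-accurate} if every answer is within $\eps$ of $g(f)$.
\end{minipage}}\end{center}

\begin{ex}[Randomized trial]\label{neyman}
In Neyman's model \cite{Neyman}, participant $i$ has potential outcomes $Y_i(+1),Y_i(-1)\in\{\pm1\}$, and a fair coin $T_i\in\{\pm1\}$ decides which one is observed. The variable $y_i=T_iY_i(T_i)$ has mean $g_i=(Y_i(+1)-Y_i(-1))/2$. This is our game with $r=1$, where $g_i$ is $1$, $-1$ or $0$ according to whether the participant is helped, hurt or unaffected.

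Conversely, any prior with $g_i\in\{-1,0,1\}$ and $y_i\in\{\pm1\}$ can be realized by such a trial. Give each unaffected participant a fair sign as the common value of both potential outcomes. The assignments are then independent of $(g,y)$, and tell the curator nothing further.
\end{ex}

In the lower bounds, outcomes are $\pm1$-valued, $\Acc$ is the event that the curator is $\eps$-accurate, $\omega$ denotes his internal randomness, and $\sign0=1$. We assume that $n$ is a power of two. Setting $f_i=0$ on fewer than half of the units reduces to this case, at the cost of a factor of two in $\eps$.

Both lower bounds use the following standard way to ask about many groups at once.

\begin{lem}[Block queries]\label{block}
Split $[n]$ into $k$ equal blocks, with $k$ a power of two, and let $f\in[-1,1]^n$. With one round of $k$ queries, the analyst obtains numbers $a_b$ such that, on $\Acc$,
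\[\avg_b\Big(a_b-\avg_{i\in b}f_ig_i\Big)^2\le k\eps^2.\]
\end{lem}
\begin{proof}
Let $H$ be a $k\times k$ Hadamard matrix and let $V_b=\avg_{i\in b}f_ig_i$. Query $u$ equals $H_{ub}f$ on block $b$, so the vector of true answers is $HV/k$. Let $a$ be $H^\top$ times the vector of the curator's answers. If $e$ is his vector of errors, then $\|a-V\|_2^2=\|H^\top e\|_2^2\le k^2\eps^2$.
\end{proof}

\section{One Replicate}\label{one}

A trial reveals the fraction helped minus the fraction hurt, but not their sum. This never affects the accuracy of a static estimate. However, the bias of a subgroup chosen for its good results depends on that sum, and the curator has no data with which to correct it.

\begin{thm}\label{bayes}
There is an absolute constant $c>0$ such that the following holds for $r=1$ and all sufficiently large $n$ and $q$. In the Bayesian game there are a prior and a two-round analyst against which every curator is $\eps$-accurate with probability at most $1/10$, where
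\[\eps=c\min\{q^{1/4}n^{-1/2},\,n^{-1/3}\}.\]
The prior can be realized as in Example \ref{neyman}.
\end{thm}

\begin{proof}
Let $k$ be the largest power of two not exceeding $\min\{q-1,n^{2/3}\}$. Split the units into $k$ blocks of size $s=n/k$, and set
\[t=\frac{k^{1/4}}{\sqrt n},\qquad\rho=\frac{t\sqrt k}2\le\frac12,\qquad\eps=\eta t\]
for a small constant $\eta$. Then $1/(s\rho)=2t$ and $1/s=4\rho^2/\sqrt k$. We write $o(1)$ for quantities that tend to zero as $\eta\to0$ and $k\to\infty$, uniformly in $n$ and in the curator. It suffices to show that $\Pr[\Acc]=o(1)$.

\emph{The model.} For each block, draw $\theta_b\in[-\rho,\rho]$ independently with density $\pi(\theta)\propto(\rho^2-\theta^2)^2$. Draw the affected fraction $u$ uniformly from $[1/2,1]$. Independently for each $i\in b$, let $g_i=\pm1$ with probabilities $(u\pm\theta_b)/2$, and $g_i=0$ otherwise. Given $(\theta,u)$, the outcomes are independent signs with means $\theta_b$. Hence $u$ is independent of $(\theta,y,\omega)$.

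\emph{The analyst.} She applies Lemma \ref{block} to the all-ones vector. She then asks the single query $f$ that equals $f_b=\sign a_b$ on block $b$.

\emph{Step 1: most signs are right.} Let $\psi_b=-\pi'(\theta_b)/\pi(\theta_b)=4\theta_b/(\rho^2-\theta_b^2)$. Direct integration gives $\E|\psi_b|=15/(8\rho)$ and $\E\psi_b^2=10/\rho^2$. For a uniformly random block $b$,
\[\E\big[\one_\Acc(a_b-\theta_b)^2\big]\le2k\eps^2+2/s=o(\rho^2).\]
Since $\theta_b/\rho$ has a fixed density, $\Pr[\Acc,\ f_b\ne\sign\theta_b]=o(1)$. Cauchy--Schwarz then gives $\E[\one_\Acc(|\psi_b|-f_b\psi_b)]=o(1/\rho)$. By Chebyshev's inequality, $\avg_b|\psi_b|\ge3/(2\rho)$ with probability $1-o(1)$. Therefore
\[\Pr\big[\Acc,\ \avg_bf_b\psi_b<1/\rho\big]=o(1).\]

\emph{Step 2: the last query is correlated with the noise.} This is the integration by parts behind fingerprinting arguments \cite{DSSUV}. For $i\in b$, put
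\[S_i=\frac{y_i}{1+\theta_by_i},\qquad X_b=\sum_{i\in b}S_i-\psi_b,\qquad F=\frac1n\sum_if_iS_i.\]
Given $(y,\omega)$, the query $f$ is fixed and the $\theta_b$ are independent. The posterior density of $\theta_b$ vanishes at $\pm\rho$ and has logarithmic derivative $X_b$, so $X_b$ has conditional mean zero.

Given $\theta$, the $S_i$ are independent, centered and bounded by $2$. Thus $\E X_b^2\le4s+10/\rho^2\le44s$. Now
\[F=\frac1s\avg_bf_b\psi_b+\frac1n\sum_bf_bX_b,\]
and the last term has second moment at most $44/n=o(t^2)$. With Step 1, this gives $\Pr[\Acc,\ F<t]=o(1)$.

\emph{Step 3: its true answer depends on $u$.} By Bayes' rule,
\[\E[g_i\mid\theta,u,y,\omega]=\frac{\theta_b}{1+\theta_by_i}+uS_i,\]
and the $g_i$ are conditionally independent. So $g(f)=D+uF+e$, where $\E e^2\le1/n$. Here $D$, $F$ and the curator's last answer are functions of $(\theta,y,\omega)$. With probability $1-o(1)$ we have $|e|\le k^{-1/8}t$. If also $\Acc$ holds and $F\ge t$, then $u$ lies in an interval of length $2(\eta+k^{-1/8})$ determined by $(\theta,y,\omega)$. By independence, this has probability $o(1)$.
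\end{proof}

\section{Opening Replicates Sparingly}\label{curator}

Suppose the curator reads first replicates only on a secret set $A_1$ of units, second replicates only on $A_2\subseteq A_1$, and so on. The first \emph{unread} replicate of each unit is then independent of the entire interaction, so its empirical mean is accurate on every query. He cannot compute that mean, but he can estimate it, because it telescopes:
\[\frac1n\sum_{i\in[n]}f_iy_{i1}+\frac1n\sum_{i\in A_1}f_i(y_{i2}-y_{i1})+\frac1n\sum_{i\in A_2}f_i(y_{i3}-y_{i2})+\dotsb.\]
He estimates the $j$th term from the subsample $A_j$. As in multilevel Monte Carlo \cite{Giles}, the later terms are small and need few samples. If $|A_j|=\phi_jn$, accuracy $\eps$ asks for $\phi_jn\approx(\phi_{j-1}/\eps)^2$, which gives $\phi_j\approx(n\eps^2)^{-(2^j-1)}$. The units with no unread replicate can be ignored once $\phi_r\le\eps$. This is the source of the exponent $\alpha_r$.

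Two things remain to be done. Each term must be estimated at the static rate under adaptive queries. Also, estimating one term must not leak too much about the subsample used for the previous term.

\subsection{Ladders}

For the first task we adapt the hierarchy of Gribelyuk et al.\ \cite{GLL}. The two-sided corrections between adjacent levels, and the shared potential that makes them geometrically rarer, are theirs. We use $p$-norm perceptron updates \cite{GLS} in place of their sample weights. We will also use description length \cite{DFHPRR2} in place of privacy.

Let $n\ge3$, $p=2\ln n$, $P=6\ln n$ and $Q(w)=\frac12\|w\|_p^2\ge\frac12\|w\|_\infty^2$. By H\"older's inequality, the second derivative of $Q$ along $f$ is at most $(p-1)\|f\|_p^2$. Hence, for $f\in[-1,1]^n$,
\begin{equation}\label{smooth}
Q(w+tf)\le Q(w)+t\ip{\nabla Q(w)}f+Pt^2/2.
\end{equation}

\begin{defn}[Ladder]
A ladder with tolerance $\tau$ is given vectors $U_0=0$ and $U_1,\dotsc,U_R\in\R^n$. It keeps vectors $w_0,\dotsc,w_R$, initially zero. Level $\ell$ predicts $a_\ell(f)=\ip{U_\ell-\nabla Q(w_\ell)}f$.

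On query $f$, the ladder compares $a_\ell(f)$ with $a_{\ell+1}(f)$ for $\ell=0,\dotsc,R-1$ in order. Suppose that $a_\ell(f)-a_{\ell+1}(f)$ exceeds $\tau$ in absolute value, and has sign $\varsigma$. With $h=\tau/P$, the ladder makes a \emph{correction at rung $\ell$}:
\[w_\ell\leftarrow w_\ell+\varsigma hf,\qquad\text{and, if $\ell+1<R$,}\quad w_{\ell+1}\leftarrow w_{\ell+1}-\varsigma hf/4.\]
This has \emph{cost} $4^\ell$, and the scan restarts. When a scan ends without a correction, the ladder returns $a_0(f)$.
\end{defn}

Since $U_0=0$, the returned values depend only on the queries and the record of corrections.

\begin{lem}\label{ladder}
Let $G\in\R^n$ and $0<\sigma\le2^R\tau/8$. Suppose that at some moment
\begin{equation}\label{bias}
|\ip{U_\ell-G}v|\le(2^{-\ell}\sigma+\tau/16)\|v\|_\infty
\end{equation}
holds for each $\ell<R$ with $v=w_\ell$, and for $\ell=R$ with $v$ any query received so far. Then the total cost so far is at most $4PR\sigma^2/\tau^2$. Moreover, every value returned so far is within $(R+1)\tau$ of the corresponding $\ip Gf$.
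\end{lem}

\begin{proof}
We have $w_R=0$, so level $R$ has error at most $\tau/4$ on every query. The second claim follows by the triangle inequality.

Let $\Psi_\ell=\ip{U_\ell-G}{w_\ell}-Q(w_\ell)$ and $\Phi=\sum_{\ell<R}4^\ell\Psi_\ell$. Initially $\Phi=0$. By \eqref{smooth}, adding $tf$ to $w_\ell$ increases $\Psi_\ell$ by at least $t(a_\ell(f)-\ip Gf)-Pt^2/2$.

In a correction at rung $\ell<R-1$ the terms $\ip Gf$ cancel, and $\Phi$ increases by at least $4^\ell h\tau(1-\frac12-\frac18)$. At rung $\ell=R-1$ it increases by at least $4^\ell h\tau(\frac34-\frac12)$. So if the total cost is $Z$, then $\Phi\ge h\tau Z/4$.

On the other hand, \eqref{bias} gives $\Psi_\ell\le4^{-\ell}\sigma^2/2+\tau\|w_\ell\|_\infty/16$. The update rule gives $\sum_\ell4^\ell\|w_\ell\|_\infty\le2hZ$. Thus $\Phi\le R\sigma^2/2+h\tau Z/8$, and the first claim follows.
\end{proof}

\subsection{The Curator}

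\begin{thm}\label{upper}
There is an absolute constant $C$ such that, for all $n\ge3$, $r,q\ge1$ and $0<\delta<1$, some curator in the frequentist game is $\eps$-accurate with probability at least $1-\delta$, where
\[\eps=C\,n^{-\alpha_r}\log^4n\,\sqrt{\log(2q/\delta)}.\]
He uses a number of real operations polynomial in $n$ and $q$.
\end{thm}

Set $R=\lceil\log_2n\rceil+5$ and $T=R(Rq+n)$, and let
\begin{gather*}
L=\ln(2T+1)+\ln\frac{24R^2(q+1)}\delta,\qquad K=\max\big\{2,n^{1/(2^{r+1}-1)}\big\},\\
\tau^2=102400\,PR^2L\,\frac Kn,\qquad\phi_j=K^{-(2^j-1)}.
\end{gather*}
If $\tau\ge1$, the curator can answer $0$, so assume $\tau<1$. Since $\phi_r^2\le K/n$, there is a least $m\le r$ with $\phi_m\le\tau$, and $1\le m\le R$. For $1\le j\le m$, put $\sigma_j=4\phi_{j-1}$ and $W_j=4PR\sigma_j^2/\tau^2$. Then $\sigma_j\le2^R\tau/8$, and
\begin{equation}\label{params}
W_j\ge1,\qquad\sum_{j'\ge j}W_{j'}\le2W_j,\qquad n\phi_j=1600RLW_j.
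\end{equation}

The curator draws independent bits $c_{ij\ell}$, for $i\le n$, $j\le m$ and $1\le\ell\le R$, with mean $\pi_j=\phi_j/(R\phi_{j-1})$. Starting from $A_{0,\ell}=[n]$, he defines
\[B_{j,\ell}=\{i\in A_{j-1,\ell}:c_{ij\ell}=1\},\qquad A_{j,\ell}=B_{j,1}\cup\dotsb\cup B_{j,\ell},\qquad A_j=A_{j,R}.\]
Note that $A_{j,\ell}\subseteq A_{j-1,\ell}$. Level $\ell$ draws only from the first $\ell$ levels of the previous subsample. This handles our second task, since the frequent corrections at low levels never involve the previous subsample's high levels.

Let $\Delta_{ij}=y_{ij}-y_{i,j-1}$ with $y_{i0}=0$. Writing $e_i$ for the standard basis vectors, put
\[G_j=\frac1n\sum_{i\in A_{j-1}}\Delta_{ij}e_i,\qquad U_{j,\ell}=\frac1{n\pi_j}\sum_{i\in B_{j,\ell}}\Delta_{ij}e_i.\]
The curator runs $m$ ladders with tolerance $\tau$, the $j$th on $U_{j,1},\dotsc,U_{j,R}$. He answers each query with the sum of the values they return. If a correction brings the cost of ladder $j$ above $W_j$, he halts. There are at most $\sum_jW_j+1\le n$ corrections, and hence at most $T$ comparisons.

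\begin{proof}[Proof of Theorem \ref{upper}]
Fix the outcome laws and the analyst's randomness. Each unit lies in $A_j$ independently with probability at most $\phi_j$. By Chernoff's bound and \eqref{params}, except with probability $Re^{-L}$,
\begin{equation}\label{sizes}
|A_j|\le2n\phi_j\qquad(0\le j\le m).
\end{equation}
We verify \eqref{bias} for ladder $j$ at the end of the run, with $G=G_j$ and $\sigma=\sigma_j$. For $\ell=0$ it follows from $\|G_j\|_1\le\sigma_j$. For $\ell\ge1$, write $U_{j,\ell}-G_j=E_1-E_2$, where
\[E_1=\frac1n\sum_{i\in A_{j-1,\ell}}\Big(\frac{c_{ij\ell}}{\pi_j}-1\Big)\Delta_{ij}e_i,\qquad E_2=\frac1n\sum_{i\in A_{j-1}\setminus A_{j-1,\ell}}\Delta_{ij}e_i.\]

\emph{Counting runs.} Call some of the bits and outcomes \emph{secret}, and condition on all the others. Suppose that the comparisons which depend on secrets can cause at most $k$ corrections. The times and signs of those corrections determine all queries and all vectors $w$, because everything else in the run can be simulated. There are at most $(2T+1)^k\le e^{kL}$ such records.

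So the queries, and the final $w_\ell$ of ladder $j$, lie in a set of at most $(q+1)e^{kL}$ vectors that does not depend on the secrets. Put $u=(k+1)L$. A bound that fails for each fixed vector with probability $2e^{-u}$ then holds on this whole set, except with probability $2(q+1)e^{-L}$.

We use this twice. Both times the conditioning fixes $A_{j-1}$, and we may assume that its size obeys \eqref{sizes}. Normalize $\|v\|_\infty=1$, and put
\[\zeta=\frac{8\cdot4^{-\ell}+2/W_j}{1600}\le1.\]

\emph{The term $E_1$.} The secrets are the bits $(c_{ij\ell})_i$. They affect $U_{j',\ell'}$ only if $j'\ge j$ and $\ell'\ge\ell$. The relevant corrections are in ladders $j'\ge j$ and cost at least $4^{\ell-1}$ each. Allowing for a final correction that causes a halt, we can take $k=8\cdot4^{-\ell}W_j+1$.

With $N=n\phi_j/R$, \eqref{params} gives $u/N=\zeta$. The summands of $\ip{E_1}v$ are independent, centered and bounded by $2\phi_{j-1}/N$. Their total variance is at most $8\phi_{j-1}^2/N$. Bernstein's inequality gives
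\[|\ip{E_1}v|\le4\phi_{j-1}\sqrt\zeta+\tfrac43\phi_{j-1}\zeta\le\tfrac32\sigma_j\sqrt\zeta.\]

\emph{The term $E_2$.} This vanishes if $j=1$. Otherwise, the secrets are $y_{i,j-1}$ and $y_{ij}$ for $i\in A_{j-1}\setminus A_{j-1,\ell}$. They affect $U_{j',\ell'}$ only if $j'\ge j-1$ and $\ell'>\ell$. So we can take $k=2\cdot4^{-\ell}W_{j-1}+1$, and then $u/(n\phi_{j-1})\le\zeta$. The $\Delta_{ij}$ in $E_2$ are independent, centered and bounded by $2$. Hoeffding's inequality gives
\[|\ip{E_2}v|\le\frac2n\sqrt{4un\phi_{j-1}}\le\sigma_j\sqrt\zeta.\]

Since $\sigma_j\sqrt{2/W_j}\le\tau$, the two bounds add up to at most
\[\frac{\sigma_j}{16}\Big(\sqrt8\cdot2^{-\ell}+\sqrt{2/W_j}\Big)\le2^{-\ell}\sigma_j+\frac\tau{16}.\]
This proves \eqref{bias} for all $j$ and $\ell$, outside a further event of probability $4R^2(q+1)e^{-L}$. By Lemma \ref{ladder}, the curator does not halt, and each answer is within $m(R+1)\tau$ of $\sum_j\ip{G_j}f$.

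\emph{The unread replicates.} That sum telescopes to $\frac1n\sum_if_iy_{i,J_i}$, where $J_i$ is the largest $j\le m$ with $i\in A_{j-1}$. If $i\notin A_m$, then $i\notin A_{J_i}$, so the curator never reads $y_{i,J_i}$. Condition on all the bits and on all outcomes that he reads. This fixes the queries. By Hoeffding's inequality, the units outside $A_m$ contribute an error of at most $\sqrt{2L/n}\le\tau$ to every query, except with probability $2qe^{-L}$. The units in $A_m$ contribute at most $2|A_m|/n\le4\tau$.

The failure probabilities sum to less than $\delta$. The total error is at most $(R(R+1)+5)\tau$. The theorem follows from $\sqrt{K/n}\le\sqrt2\,n^{-\alpha_r}$ and $L=O(\log n\cdot\log(2q/\delta))$.
\end{proof}

\section{Extracting Moments from Answers}\label{extract}

\begin{thm}\label{lower}
There is an absolute constant $a$ such that the following holds with $C_r=(r+1)^{ar}$. Suppose that $n^{1/(2^{r+1}-1)}\ge C_r$, and let $\eps=n^{-\alpha_r}/C_r$. For every curator in the frequentist game there are outcome laws on $\{\pm1\}$, and an analyst asking at most $n$ queries in $r+1$ rounds, against which he is $\eps$-accurate with probability at most $1/10$.
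\end{thm}

If the $g_i$ are drawn from some distribution, then $r$ binary outcomes per unit reveal its first $r$ moments and nothing else (see, e.g., \cite{TKV}). Our analyst makes the curator report the moments one after another, until he must report moment $r+1$.

Suppose his answers reveal the $j$th moment on blocks of size $s$. As in Section \ref{one}, they must then be correlated with the noise in his data, at strength $1/s$. This yields a query whose true answer depends on moment $j+1$ with slope $1/s$. Lemma \ref{block} then recovers that moment on blocks of size about $(n\eps^2)s^2$. This is the same squaring recursion that appeared in Section \ref{curator}.

The main difficulty is that the curator can manipulate the slope, or cancel its effect using correlations of other degrees. We therefore plant random signs in the model, which we call \emph{tracers}, and which let the analyst measure all of these correlations.

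In this section, $C$ denotes a quantity bounded by $(r+1)^{O(r)}$ that may change from line to line.

\subsection{Moments and Scores}

Let $\nu_0$ be uniform on $[-1,1]$. For $1\le d\le r+1$, let $\chi_d$ be the polynomial of degree at most $r+1$ with $\int\chi_d(g)g^{d'}\,d\nu_0=\one[d=d']$ for all $0\le d'\le r+1$. Expanding in Legendre polynomials shows that $|\chi_d|\le2^{O(r)}$ on $[-1,1]$. So for some $z_0=2^{-O(r)}\le1$ and every $z\in[-z_0,z_0]^{r+1}$,
\[\nu_z=\Big(1+\sum_dz_d\chi_d\Big)\nu_0\]
is a probability distribution with $\nu_z\ge\nu_0/2$. It is affine in $z$, and its $d$th moment $m_d$ exceeds that of $\nu_0$ by $z_d$.

For $y\in\{\pm1\}^r$, write $\prod_{k=1}^r\frac{1+y_kg}2=\sum_{d=0}^r\lambda_{y,d}\,g^d$. If $g\sim\nu_z$, the outcomes $y$ have probability $p_z(y)=\sum_{d=0}^r\lambda_{y,d}m_d\ge2^{-O(r)}$, where $m_0=1$. This does not depend on $z_{r+1}$. Define the \emph{scores}
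\[S_d=\frac{\partial\ln p_z(y)}{\partial z_d}=\frac{\lambda_{y,d}}{p_z(y)}\quad(1\le d\le r),\qquad S_{r+1}=0.\]
They are centered under $p_z$ and bounded by $C$. Put $T_d=S_{d-1}-m_1S_d$ for $2\le d\le r+1$. Bayes' rule gives
\begin{equation}\label{postmean}
\E[g\mid y]=m_1+\sum_{d=1}^r(m_{d+1}-m_1m_d)S_d=m_1-m_1^2S_1+\sum_{d=2}^{r+1}m_dT_d.
\end{equation}

Now let $\xi$ be uniform on $\{\pm1\}^r\times\{0\}$, and draw $g\sim\nu_{z+\gamma\xi}$. The marginal law of $g$ is still $\nu_z$. Since $p_{z+\gamma\xi}(y)=p_z(y)(1+\gamma\sum_d\xi_dS_d)$, we have
\begin{equation}\label{tracer}
\E[\xi_d/\gamma\mid y]=S_d.
\end{equation}
Someone who knows $\xi$ thus has unbiased estimates of the scores without seeing the data.

\subsection{Building the Model}

Let $K$ be the largest power of two not exceeding $n^{1/(2^{r+1}-1)}$. We will choose $\eta=(r+1)^{-O(r)}$ at the end of the proof. We may assume that $K\ge\eta^{-2}\ge2(r+1)$, and it suffices to treat $\eps=\eta\sqrt{K/n}$.

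Set $s_j=K^{2^j-1}$ for $0\le j\le r$, and $s_{r+1}=n$. Take nested partitions of $[n]$ into \emph{$j$-blocks} of size $s_j$. Since $s_{j+1}\ge Ks_j^2$,
\begin{equation}\label{scales}
\frac1{s_{j+1}}\le\frac{\eta^2}{s_j^2},\qquad\frac n{s_{j+1}}\,\eps^2\le\frac{\eta^2}{s_j^2}\qquad(0\le j\le r).
\end{equation}
Put $\kappa=\frac1{8(r+2)}$, $\gamma_1=z_0/4$ and $\gamma_{j+1}=\frac{\kappa\gamma_j}{4(r+1)}$. Draw the following independently.
\begin{itemize}
\item For $1\le j\le r+1$ and each $j$-block $b$, a vector $\theta^j_b\in\R^{r+1}$. Its coordinates $j,\dotsc,r+1$ are independent and uniform on $[-1,1]$, and the others are zero. We write $\theta^j_i=\theta^j_b$ for $i\in b$.
\item For $2\le j\le r+1$ and each unit $i$, a tracer $\xi^j_i$ uniform on $\{\pm1\}^r\times\{0\}$.
\end{itemize}
Define
\[z_i^j=\sum_{t=1}^{r+1}\gamma_t\theta_i^t+\sum_{t=2}^j\gamma_t\xi_i^t,\]
and draw $g_i\sim\nu_{z_i^{r+1}}$ independently. Because $\nu_z$ is affine in $z$, later tracers can be averaged out. That is, given all the $\theta$'s and $\xi^{\le j}$, the $g_i$ are independent with laws $\nu_{z_i^j}$.

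The analyst knows all the $\theta$'s and $\xi$'s, but she uses them in order. After round $j$ she will have, for each $j$-block $b$, a degree $d(b)\in\{j,\dotsc,r+1\}$ and an estimate $\hat\vartheta_b$ of the coordinate $\vartheta_b=\theta^j_{b,d(b)}$. With $\mathcal H_j=(y,\omega,\theta^{<j},\xi^{\le j})$, these will satisfy:
\begin{quote}
$(\ast_j)$\quad $d(b)$ is a function of $\mathcal H_j$, and $\hat\vartheta_b$ is a function of $\mathcal H_j$ and the coordinates of $\theta_b^j$ other than $d(b)$.
\end{quote}
So whatever $\hat\vartheta_b$ says about $\vartheta_b$ must have come through the curator's data. For a uniformly random $j$-block $b$, let
\[\beta_j=\Pr\big[\Acc,\ |\hat\vartheta_b-\vartheta_b|>\kappa\big].\]

\subsection{The Analyst}

In round 1, she applies Lemma \ref{block} to the all-ones vector on the 1-blocks. She sets $d(b)=1$ and $\hat\vartheta_b=a_b/\gamma_1$, so $(\ast_1)$ holds. Given the $\theta$'s, the $g_i$ in block $b$ are independent with mean $\gamma_1\vartheta_b$. By \eqref{scales} with $j=0$ and Chebyshev's inequality,
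\begin{equation}\label{base}
\beta_1\le C\eta^2.
\end{equation}

Now let $1\le j\le r$. Write $m_{id},S_{id},T_{id}$ for the moments and scores of unit $i$ at $z=z_i^j$. The first moment $m_{i1}$ depends only on $\theta^1$ and $\xi^{\le j}$. For $i$ in the $j$-block $b$, and for $j+1\le d\le r+1$, put
\[v_i=\sign(\hat\vartheta_b)(1-\vartheta_b^2),\qquad d_i=d(b),\qquad
f_i^d=\begin{cases}v_i\,m_{i1}^{\,d-d_i-1}&d>d_i,\\0&d\le d_i.\end{cases}\]
Each $f^d\in[-1,1]^n$ is a function of $(y,\omega,\theta^{\le j},\xi^{\le j})$. The powers of $m_{i1}$ make the following sum telescope:
\begin{equation}\label{telescope}
\sum_{d=j+1}^{r+1}f_i^dT_{id}=v_iS_{i,d_i}.
\end{equation}
In round $j+1$, she applies Lemma \ref{block} to each $f^d$ on the $(j+1)$-blocks $B$, and obtains numbers $a_B^d$.

She interprets these answers using the next tracer. Let
\[\hat S_{id}=\xi_{id}^{j+1}/\gamma_{j+1},\qquad\hat T_{id}=\hat S_{i,d-1}-m_{i1}\hat S_{id}.\]
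The vector $\Theta_B=\sum_{t>j+1}\gamma_t\theta_i^t$ is the same for all $i\in B$, and its first $j+1$ coordinates are zero. The differences $m_{id}-\Theta_{B,d}$ do not involve $\theta^{>j+1}$. Imitating \eqref{postmean}, she computes
\begin{gather*}
\hat g_i=m_{i1}-m_{i1}^2\hat S_{i1}+\sum_{d=2}^{r+1}(m_{id}-\Theta_{B,d})\hat T_{id},\\
J^B_{dd'}=\avg_{i\in B}f_i^d\hat T_{id'}\qquad(j+1\le d,d'\le r+1).
\end{gather*}
She picks an entry $(d,d')$ of $J^B$ of largest absolute value, breaking ties by a fixed rule, and sets
\begin{equation}\label{estimate}
d(B)=d',\qquad\hat\vartheta_B=\theta^{j+1}_{B,d'}+\frac{a_B^d-\avg_{i\in B}f_i^d\hat g_i}{\gamma_{j+1}J^B_{dd'}}.
\end{equation}
If $J^B=0$, she sets $\hat\vartheta_B=0$ instead.

Both $J^B$ and $a_B^d$ are functions of $\mathcal H_{j+1}$. The average in \eqref{estimate} depends only on $\mathcal H_{j+1}$ and $\theta_B^{j+1}$. It is affine in $\theta^{j+1}_{B,d'}$ with slope $\gamma_{j+1}J^B_{dd'}$. Hence $\theta^{j+1}_{B,d'}$ cancels from \eqref{estimate}, and $(\ast_{j+1})$ holds.

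\subsection{Analysis}

Fix $1\le j\le r$, and let $B$ be a uniformly random $(j+1)$-block. Call a random variable $e_B$ \emph{negligible} if $\E[\one_\Acc e_B^2]\le C\eta^2/s_j^2$. By \eqref{scales}, this includes the errors from Lemma \ref{block} in round $j+1$. It also includes anything with second moment at most $C/s_{j+1}$.

\begin{lem}[Accuracy forces correlation]\label{corr}
\[\Pr\big[\Acc,\ \tr J^B<\kappa/s_j\big]\le\beta_j/\kappa+C\eta^2.\]
\end{lem}

\begin{proof}
For each $j$-block $b$, let
\[X_b=\sign(\hat\vartheta_b)\Big[(1-\vartheta_b^2)\,\gamma_j\sum_{i\in b}S_{i,d(b)}-2\vartheta_b\Big].\]
Condition on $\mathcal H_j$ and $\theta^{>j}$. The vectors $\theta_b^j$ are then independent, with densities proportional to $\Lambda_b=\prod_{i\in b}p_{z_i^j}(y_i)$. By $(\ast_j)$, $X_b$ is a function of $\theta^j_b$ alone, and $\sign\hat\vartheta_b$ does not depend on $\vartheta_b$. The bracket times $\Lambda_b$ is the derivative in $\vartheta_b$ of $(1-\vartheta_b^2)\Lambda_b$, which vanishes at $\pm1$. So the $X_b$ are conditionally independent and centered.

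Given the $\theta$'s and $\xi^{\le j}$, the scores of any fixed degree are independent and centered. Bounding the square of the sum of degree $d(b)$ by the sum of such squares over all degrees, we get $\E X_b^2\le Cs_j$. Thus $\sum_{b\subset B}X_b$ has second moment at most $Cs_{j+1}$. Dividing by $\gamma_js_{j+1}$ gives
\begin{equation}\label{fingerprint}
\avg_{i\in B}v_iS_{i,d_i}=\frac2{\gamma_js_j}\avg_{b\subset B}\sign(\hat\vartheta_b)\vartheta_b+\text{negligible}.
\end{equation}

Next condition instead on $y$, $\omega$, all the $\theta$'s and $\xi^{\le j}$. This fixes the $f^d$, and the tracers $\xi^{j+1}_i$ remain independent across units. By \eqref{tracer} and \eqref{telescope}, $\tr J^B$ has conditional mean equal to the left side of \eqref{fingerprint}. Its conditional variance is at most $C/s_{j+1}$. So \eqref{fingerprint} also holds with $\tr J^B$ on the left.

Finally,
\[\sign(\hat\vartheta_b)\vartheta_b\ge\min_{d\ge j}|\theta^j_{b,d}|-2\kappa-2\cdot\one\big[|\hat\vartheta_b-\vartheta_b|>\kappa\big].\]
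The minima are independent with mean at least $1/(r+2)=8\kappa$, and $B$ contains at least $K\ge\eta^{-2}$ of the $j$-blocks. So the minima average at least $7\kappa$, except with probability $C\eta^2$. By Markov's inequality, the probability that $\Acc$ holds and the indicators average more than $\kappa$ is at most $\beta_j/\kappa$.

On $\Acc$ and outside these events, the main term of \eqref{fingerprint} is at least $6\kappa/s_j$. The probability that $\Acc$ holds and the negligible term exceeds $\kappa/s_j$ in absolute value is at most $C\eta^2$.
\end{proof}

\begin{lem}[Correlation reveals a higher moment]\label{step}
$\beta_{j+1}\le\beta_j/\kappa+C\eta^2$.
\end{lem}

\begin{proof}
Condition on $y$, $\omega$, all the $\theta$'s and $\xi^{\le j}$. By \eqref{postmean} and \eqref{tracer}, the variables
\[g_i-\hat g_i-\sum_{t=j+1}^{r+1}\Theta_{B,t}\hat T_{it}\qquad(i\in B)\]
are centered. They are also independent and bounded by $C$. Together with Lemma \ref{block}, this shows that for each $d$,
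\[a_B^d-\avg_{i\in B}f_i^d\hat g_i=\sum_{t=j+1}^{r+1}J^B_{dt}\Theta_{B,t}+e_B^d,\]
where $e_B^d$ is negligible. Then $\max_d|e_B^d|$ is negligible too.

If $\tr J^B\ge\kappa/s_j$, the entry chosen in \eqref{estimate} has absolute value at least $\kappa/(rs_j)$. Since it is the largest entry,
\[|\hat\vartheta_B-\vartheta_B|\le\frac{\|\Theta_B\|_1}{\gamma_{j+1}}+\frac{rs_j}{\kappa\gamma_{j+1}}\max_d|e_B^d|.\]
The first term is at most $\kappa/2$ by the choice of the $\gamma$'s. The probability that $\Acc$ holds and the second term exceeds $\kappa/2$ is at most $C\eta^2$. Now apply Lemma \ref{corr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{base} and Lemma \ref{step}, $\beta_{r+1}\le(r+1)\kappa^{-r}C\eta^2$. This is at most $1/20$ for a suitable $\eta=(r+1)^{-O(r)}$.

There is a single $(r+1)$-block, and $\theta^{r+1}$ has a single random coordinate $\vartheta$. By $(\ast_{r+1})$, its estimate $\hat\vartheta$ is a function of $\mathcal H_{r+1}$. But $p_z$ does not depend on $z_{r+1}$, so $\vartheta$ is uniform on $[-1,1]$ and independent of $\mathcal H_{r+1}$. Therefore
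\[\Pr[\Acc]\le\Pr\big[|\hat\vartheta-\vartheta|\le\kappa\big]+\beta_{r+1}\le\kappa+\frac1{20}<\frac1{10}.\]
The analyst asks at most $(r+1)\sum_{j\ge1}n/s_j\le2(r+1)n/K\le n$ queries. By averaging, the bound on $\Pr[\Acc]$ holds for some fixed $(\theta,\xi,g)$.
\end{proof}

\section{Discussion}\label{disc}

\subsection{How Many Replicates?}

No constant number of replicates gives the static rate, but the number needed grows very slowly.

\begin{cor}
Consider the frequentist game with $q=n$ and $\delta=1/2$. If $r\ge\log_2\log_2n$, the optimal error is at most $n^{-1/2}\log^{O(1)}n$. If $r\le(1-c)\log_2\log_2n$ for a constant $c>0$, it is at least $n^{-1/2}\exp(\Omega(\log^cn))$ for large $n$.
\end{cor}
\begin{proof}
In the first case $n^{1/(2^{r+1}-1)}\le2$, and Theorem \ref{upper} applies. In the second, $n^{1/(2^{r+1}-1)}=\exp(\Omega(\log^cn))$, while $\log C_r=O((\log\log n)^2)$. So Theorem \ref{lower} applies.
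\end{proof}

\subsection{Subgroup Queries}

Elder's controlled trials allow only indicators of subgroups as queries. Both lower bounds survive this restriction, up to constants. A $\pm1$-valued query is the difference of two indicators, which covers Theorem \ref{bayes}.

For Theorem \ref{lower}, round the coordinates of each query independently to $\pm1$ without bias, and include these coins in $\omega$. Each true answer moves by a centered error of variance at most $1/n$. This adds at most $1/s_j$ to the expected squared error of Lemma \ref{block} on $j$-blocks, up to a factor of two, which is negligible by \eqref{scales}.

\subsection{The Role of Side Information}

For $r=1$, Theorems \ref{bayes} and \ref{upper} show that side information does not change the exponent. The analyst of Theorem \ref{bayes} behaves in an ordinary way: she estimates the effect in each stratum, and then asks about the policy of treating the strata that looked good.

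For $r\ge2$, our analyst needs the hidden parameters and the tracers. A Bayesian curator with two replicates can estimate second moments, and he might use them to remove selection bias without revealing them. We do not know whether this restores the static rate. If it does, information symmetry is worth a polynomial factor from the second replicate onward. The optimal logarithmic factors in Theorem \ref{upper} also remain open.

\section{Conclusions}

Elder sought difficulties of adaptivity that do not come from an analyst who already knows the truth. Controlled trials contain one. Selecting a query from the data makes its true answer depend on a feature of the population that the experiment cannot identify. With one measurement per unit, this raises the optimal error from $n^{-1/2}$ to $n^{-1/3}$, even under a shared prior.

Each further replicate identifies one more moment, and roughly halves the remaining gap in the frequentist exponent. Measuring every unit equally often, which can only reduce the variance of a planned analysis, is therefore polynomially worse than independent sampling for an adaptive one.

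\end{document}
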